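# The robust constant and the cost of random global search: a sharp threshold for functions without plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract** A function on $R^n$ has global robust constant $r$ if each of its level sets fills at least a fraction $r$ of its convex hull. Peng, Wu and Zhu used this constant to analyze a random global search method, under an unverified hypothesis on its sampling densities and without a rate. We consider continuous functions with bounded level sets and no plateaus, and assume that one initial level set can be sampled uniformly. We give a method which needs no hypothesis on its later samples and, with high probability, halves the measure of the level set at every iteration. Polynomially many halvings cost $\exp(O((n/r)^{2/3}\log(n/r)))$ function evaluations, even if the level sets are disconnected. We also prove a lower bound for all randomized algorithms. For a number of halvings between $2n\log_2(4n/r^2)$ and a fixed power of $n/r$, the optimal cost is $e^{o(n)}$ if and only if $r\sqrt n/\log n\to\infty$. Below this threshold we determine its logarithm up to a constant factor. The upper bound uses the recent solution of the Kannan–Lovász–Simonovits conjecture.

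**Keywords** Unconstrained global optimization · Robust constant · Pure adaptive search · Random walk · Oracle complexity

## 1 Introduction

We study the problem

$$c^*=\min_{x\in R^n}f(x),\tag{1.1}$$

where $f$ is continuous and every level set $H_c=\{x:f(x)<c\}$ is bounded. The cost of a method is its number of function evaluations. We write $\mu$ for Lebesgue measure.

Pure random search [9] samples uniformly from a fixed level set $H_{c_0}$. It needs about $2^k$ evaluations to reduce the measure of the level set by a factor $2^k$. Pure adaptive search [22] samples uniformly from the current level set and needs only $O(k)$ iterations, but it gives no way to produce these samples.

Building on the robust analysis of Zheng [23], Peng, Wu and Zhu [18] introduced the robust constant $\mu(H_c)/\mu(\mathrm{clco}H_c)$, where clco denotes the closed convex hull. Their main result [18, Theorem 3.3] states that a modified pure adaptive search (MPAS) method converges to $c^*$ with probability 1 under two hypotheses. The robust constants must be at least some $r>0$, and every sampling density must give mass at least some $p>0$ to the convex hull of the current level set. Whether MPAS satisfies the second hypothesis is left open there. The theorem gives no rate, and the dependence of the cost on $r$ is examined only numerically, in dimension one.

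Random walks give rigorous bounds under other assumptions. Bertsimas and Vempala [3] solve convex programs in polynomial time by sampling shrinking convex sets, and Belloni et al. [2] treat functions uniformly close to convex ones. Polynomial-time sampling is known for star-shaped bodies with a large kernel [10]. Vempala and Wibisono [21] recently extended it, from a warm start, to sets satisfying a Poincaré inequality and a volume growth condition. Such sets are connected. A set with robust constant $0.99$ can have any number of components, and we know of no earlier subexponential bound that depends on the robust constant alone.

We obtain such a bound and find exactly when one is possible. Suppose that $f$ has global robust constant $r$, that each set $\{f=c\}$ has measure zero, and that uniform points of $H_{c_0}$ are available.

- An explicit method halves $\mu(H_c)$ at every iteration with high probability (Theorem 3.2). For fixed $r$, polynomially many halvings cost $\exp(O(n^{2/3}\log n))$ evaluations.
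- With restarts, and without knowing $r$, the method converges with probability 1. The level set reached after $t$ evaluations eventually has measure at most $\exp(-t/\log^3t)$ (Theorem 3.3).
- For a number of halvings between $2n\log_2(4n/r^2)$ and a fixed power of $n/r$, subexponential cost is possible if and only if $r\sqrt n/\log n\to\infty$. Below this threshold the exponent of our method is optimal up to a constant factor (Theorems 4.1 and 4.2).

We remove the second hypothesis of [18] by changing the sampler, and do not decide whether MPAS itself satisfies it. The scheme of walking, estimating a covariance matrix and shrinking the set follows [3]. The main new estimate is Theorem 2.1, which bounds from below the probability that one Gaussian step joins two arbitrary parts of a level set.

Section 2 proves this estimate, and Sect. 3 applies it to the search method. Section 4 constructs the test functions for the lower bound. Section 5 concludes.

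## 2 Robust constant and Gaussian steps

Throughout, $C$ is a positive absolute constant whose value may change, $G$ is a standard Gaussian vector, and $|\cdot|$ is the Euclidean norm.

**Definition 2.1** [18] The robust constant of a bounded set $H$ of positive measure is $R(H)=\mu(H)/\mu(\mathrm{clco}H)$, and $R(\emptyset)=1$. A function has global robust constant $r\in(0,1]$ if $R(H_c)\ge r$ for all $c$.

**Definition 2.2** The class $\mathcal F(n,r)$ consists of the continuous functions on $R^n$ with bounded level sets and global robust constant $r$ which have no plateaus, that is, $\mu\{f=c\}=0$ for all $c$.

**Example 2.1** Let $f(x)=\min\{|x-z|/\epsilon,\max\{1,|x|\}\}$, where $|z|\le1/2$ and $0<\epsilon\le1/2$. All nonempty level sets are balls. Yet, for unknown $z$, the cost of finding a value below 1 is unbounded as $\epsilon\to0$. So a cost bound in terms of $n$ and $r$ needs some restriction on plateaus.

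A distribution is *isotropic* if it has mean zero and covariance $I$. A convex body is isotropic if its uniform distribution is. We use three known facts.

**F1.** There is an absolute constant $C_P$ such that $\mathrm{Var}\,\xi(X)\le C_P\,E|\nabla\xi(X)|^2$ for every isotropic log-concave $X$ and every locally Lipschitz $\xi$. This is the Kannan–Lovász–Simonovits conjecture, proved by Bizeul, Klartag and Lehec [6, Theorem 1.1] using a criterion of Song and Zhang. By [7], it implies $E\exp(\xi(X)/\sqrt{C_P})\le3$ whenever $\xi$ is 1-Lipschitz and $E\xi(X)=0$.

**F2.** An isotropic convex body contains the unit ball and lies in the centered ball of radius $n+1$ [14]. Its one-dimensional marginals have densities at most 1 [17].

**F3.** If $V_1,\dots,V_N$ are i.i.d. in $R^n$, with $EV_iV_i^T=I$ and $|V_i|^2\le b$, then $\frac12I\preceq\frac1N\sum V_iV_i^T\preceq2I$ with probability at least $1-2ne^{-N/(8b)}$ [20].

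Let $\Sigma_H$ be the covariance matrix of the uniform distribution on $H$. A symmetric matrix $\Sigma$ is *adapted* to $H$ if $\frac12\Sigma_H\preceq\Sigma\preceq2\Sigma_H$. The positive part of a symmetric matrix is denoted by $(\cdot)_+$.

**Lemma 2.1** *Suppose that $R(H)\ge r$, that $K=\mathrm{clco}H$ is isotropic, and that $\Sigma$ is adapted to $H$. Then*

$$\Sigma_H\succeq\frac{r^2}{12}I,\qquad\frac{r^2}{24}I\preceq\Sigma\preceq\frac2rI,\qquad\mathrm{tr}(\Sigma-4I)_+\le\frac{4C_P}r.$$

*Proof* The uniform density on $H$ is at most $1/r$ times that on $K$. This gives $\Sigma_H\preceq I/r$. By F2, it also shows that the one-dimensional marginals of $H$ have densities at most $1/r$, and hence variances at least $r^2/12$. The first two assertions follow.

Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\Sigma$ with eigenvalues above 4, and let $d$ be its rank. The function $\xi(x)=|\Pi x|$ is 1-Lipschitz, and its mean $\bar\xi$ on $K$ is at most $\sqrt d$. Writing $E_H$ for the mean on $H$, we get from F1

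$$\mathrm{tr}(\Pi\Sigma)\le2E_H\xi^2\le4d+4E_H(\xi-\bar\xi)^2\le4d+4C_P/r.\qquad\square$$

The next proof uses Eldan's stochastic localization [12]. Its use for comparing log-concave and Gaussian vectors is due to Eldan and Lehec [13] and Bizeul and Klartag [5]; see also [4]. We need a variant that measures Euclidean distance.

**Lemma 2.2** *For every isotropic convex body $K$ and every $L>0$,*

$$E\,\mathrm{dist}(G,LK)^2\le2ne^{-L^2/C}.$$

*Proof* Let $a$ and $A$ be the mean and covariance of the density on $K$ proportional to $\exp(\langle\theta,x\rangle-x^TBx/2)$. Put $J=\min\{2I,A^{-1}\}$, the minimum being taken eigenvalue by eigenvalue. For a Brownian motion $W_s$, solve

$$d\theta=J\,dW+J^2a\,ds,\qquad dB=J^2ds,\qquad\theta_0=0,\quad B_0=0.$$

The coefficients are bounded and locally Lipschitz, so the solution exists for all $s$. By Itô's formula the density $\rho_s$ satisfies $d\rho_s(x)=\rho_s(x)\langle x-a,J\,dW\rangle$. Hence

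$$da=AJ\,dW,\qquad dA=\int(x-a)(x-a)^T\langle x-a,J\,dW\rangle\rho_s(x)\,dx-AJ^2A\,ds.$$

Fix a time and work in an eigenbasis of $A$, with eigenvalues $\lambda_i$. Note that $\lambda_iJ_{ii}^2\le2$. Let $Y=A^{-1/2}(x-a)$ with $x\sim\rho_s$, and let $M_i=E[Y_iYY^T]$. By F1,

$$\|M_i\|_{HS}^2=E[Y_i\,Y^TM_iY]\le\mathrm{Var}(Y^TM_iY)^{1/2}\le2\sqrt{C_P}\,\|M_i\|_{HS},$$

so $\|M_i\|_{HS}^2\le4C_P$. For an integer $p\ge1$, the drift of $\mathrm{tr}A^{-p}$ is

$$p\sum_i\lambda_i^{1-p}J_{ii}^2+\frac p2\sum_{i,l,j}\Big(\sum_{t=0}^p\lambda_i^{-t}\lambda_l^{t-p}\Big)\lambda_jJ_{jj}^2\,(E[Y_iY_lY_j])^2.$$

The sum over $t$ is at most $(p+1)(\lambda_i^{-p}+\lambda_l^{-p})/2$. The drift is therefore at most $C_1p^2\,\mathrm{tr}A^{-p}$, where $C_1=8C_P+2$. Thus $e^{-C_1p^2s}\mathrm{tr}A_s^{-p}$ is a nonnegative local supermartingale, and $E\,\mathrm{tr}A_s^{-p}\le ne^{C_1p^2s}$.

Since $\|AJ-I\|_{HS}^2\le\#\{i:\lambda_i<1/2\}\le2^{-p}\mathrm{tr}A^{-p}$, the Itô isometry gives

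$$E|a_s-W_s|^2\le sn2^{-p}e^{C_1p^2s}.$$

This also holds for $p=0$. Take $s=L^{-2}$ and $p=\lfloor L^2/(4C_1)\rfloor$. Then $LW_s$ is standard Gaussian, $La_s\in LK$, and $E|La_s-LW_s|^2\le2ne^{-L^2/(10C_1)}$. $\square$

Write Ent for differential entropy. Put $\omega(\tau)=\tau\sqrt{\log(e/\tau)}$ for $0<\tau\le1$, and $\omega(\tau)=\log(e\tau)$ for $\tau\ge1$. Then $\omega(2\tau)\le2\omega(\tau)$.

**Lemma 2.3** *If $X$ is uniform on an isotropic convex body $K$ and independent of $G$, then*

$$\mathrm{Ent}(X+\tau G)\le\log\mu(K)+Cn\,\omega(\tau).$$

*Proof* Let $Z=X+\sigma G$ have density $p$, and put $g=E[G\mid Z]=-\sigma\nabla p(Z)/p(Z)$. De Bruijn's identity [11] reads

$$\frac d{d\sigma}\mathrm{Ent}(X+\sigma G)=\frac{E|g|^2}\sigma.\tag{2.1}$$

Let $\varphi_\sigma$ be the density of $\sigma G$, let $\mathbf n$ be the outer normal of $K$, and let $h_K$ be its support function. The divergence theorem gives

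$$-\nabla p(z)=\frac1{\mu(K)}\int_{\partial K}\varphi_\sigma(z-x)\,\mathbf n(x)\,dS(x).$$

Since $h_K$ is sublinear,

$$Eh_K(g)=\sigma\int h_K(-\nabla p)\,dz\le\frac\sigma{\mu(K)}\int_{\partial K}h_K(\mathbf n)\,dS=n\sigma.$$

Consequently

$$E|g|^2=E\langle G,g\rangle\le Ln\sigma+\tfrac12E\,\mathrm{dist}(G,LK)^2+\tfrac12E|g|^2.$$

For $\sigma\le1$, Lemma 2.2 with $L=C\sqrt{\log(e/\sigma)}$ yields $E|g|^2\le Cn\,\omega(\sigma)$. For every $\sigma$ we have $E|g|^2\le n$. Lower semicontinuity of entropy relative to the Gaussian gives $\limsup_{\sigma\to0}\mathrm{Ent}(X+\sigma G)\le\log\mu(K)$. Integrating (2.1) completes the proof. $\square$

**Theorem 2.1** *Suppose that $R(H)\ge r$ and that $\Sigma$ is adapted to $H$. Let $\gamma$ be the density of $\mathcal N(0,2\tau^2\Sigma)$. If $A,B\subset H$ both have measure at least $\alpha\mu(H)>0$, then*

$$\frac1{\mu(H)}\int_A\int_B\gamma(x-y)\,dy\,dx\ge(r\alpha)^2\exp\left(-C\left[1+n\omega(\tau)+n\log\Big(1+\frac1{nr}\Big)+\frac{\log^2(e/(r\alpha))}{r^2\tau^2}\right]\right).$$

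*Proof* The statement is affine invariant, so let $K=\mathrm{clco}H$ be isotropic. Let $\varphi$ be the density of $\mathcal N(0,\tau^2\Sigma)$, and put $p_S=1_S*\varphi$ for a set $S$. If $X$ is uniform on $K$ and independent of $G$, then $Z=X+\tau\Sigma^{1/2}G$ has density $p_K/\mu(K)$. Since $\gamma=\varphi*\varphi$,

$$\int_A\int_B\gamma(x-y)\,dy\,dx=\int p_Ap_B\,dz=\mu(K)\,E\frac{p_A(Z)p_B(Z)}{p_K(Z)}.\tag{2.2}$$

We first bound $p_K(Z)$. The variable $-\log p_K(Z)$ is nonnegative and has mean $\Delta=\mathrm{Ent}(Z)-\log\mu(K)$. Put $\Sigma'=(\Sigma-4I)_+$, and let $U\sim\mathcal N(0,\tau^2\Sigma')$ be independent of $X$ and $G$. Adding independent noise increases entropy, so $\mathrm{Ent}(Z)\le\mathrm{Ent}(X+2\tau G+U)$.

The difference $\mathrm{Ent}(X+2\tau G+U)-\mathrm{Ent}(X+2\tau G)$ is the mutual information between $U$ and $X+2\tau G+U$. By data processing it is at most that between $U$ and $2\tau G+U$, which equals $\frac12\log\det(I+\Sigma'/4)$. Lemmas 2.1 and 2.3 now give

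$$\Delta\le Cn\,\omega(\tau)+\frac n2\log\Big(1+\frac{C_P}{nr}\Big).\tag{2.3}$$

By Markov's inequality, $p_K(Z)\ge e^{-5\Delta}$ with probability at least $4/5$.

Next we compare $p_A(Z)$ with $p_K(Z)$. If $\xi$ is 1-Lipschitz with mean zero on $K$, then F1 and Jensen's inequality bound its mean on $A$ by $\sqrt{C_P}\log(3/(r\alpha))$. By Kantorovich duality, $X$ can be coupled with a uniform point $Y$ of $A$ so that $E|X-Y|$ obeys the same bound. Take $G$ independent of $(X,Y)$, and put $d=\tau^{-1}\Sigma^{-1/2}(X-Y)$. By Lemma 2.1,

$$E|d|\le\frac{C\log(e/(r\alpha))}{r\tau}.$$

Consider the variable

$$L=\frac{\mu(A)\,p_K(Z)}{\mu(K)\,p_A(Z)}\cdot\frac{\varphi(Z-Y)}{\varphi(Z-X)}.$$

Its second factor is $\exp(-|d|^2/2-\langle d,G\rangle)$. Integrating first over $Z$ given $(X,Y)$, and using $E\varphi(z-Y)=p_A(z)/\mu(A)$, we find $EL=1$. Each of the events $L>20$, $|d|>20E|d|$ and $\langle d,G\rangle>5|d|$ has probability at most $1/20$. So with probability at least $17/20$,

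$$p_A(Z)\ge r\alpha\,p_K(Z)\exp\Big(-C-\frac{C\log^2(e/(r\alpha))}{r^2\tau^2}\Big).$$

The same holds for $B$. The bounds on $p_K$, $p_A$ and $p_B$ hold together with probability at least $1/2$, and the theorem follows from (2.2) and (2.3). $\square$

## 3 Applications in random global search

The cost bounds are expressed through the functions

$$\psi(u)=\begin{cases}u\log(e/u),&0<u\le1,\\ \log(eu),&u\ge1,\end{cases}\qquad\Psi(u)=\max\{\psi(u),\psi(u)^{1/3}\}.$$

Both are nondecreasing and at least $\log(1+u)$. Multiplying $u$ by $\lambda\ge1$ multiplies each by at most $\lambda$.

For an accuracy $\varepsilon\in(0,1)$, set

$$\ell=\min\Big\{n,\log\frac e{r\varepsilon}\Big\},\quad u=\frac{\ell^2}{nr^2},\quad\tau^2=\frac u{\min\{1,\Psi(u)\}},\quad m=2\Big\lceil e^{C_0n\Psi(u)}\log\frac e\varepsilon\Big\rceil,\tag{3.1}$$

where $C_0$ is a sufficiently large absolute constant. The *walk on $H$ with data $(\Sigma,\varepsilon)$* stays at its current point $x$ with probability $1/2$. Otherwise it draws $y\sim\mathcal N(x,2\tau^2\Sigma)$ and moves to $y$ if $y\in H$. On a level set, a step costs at most one evaluation.

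Given $\delta\in(0,1)$, put

$$\delta_k=\frac\delta{(k+1)(k+2)},\quad N_k=\Big\lceil\frac{800n^2}{r^2}\log\frac{6n}{\delta_k}\Big\rceil,\quad M_k=2N_k+1,\quad\varepsilon_k=\frac{\delta_k}{12M_{k+1}}.$$

**Algorithm 3.1** Random walk adaptive search, RWAS

**s0.** Given $c_0>c^*$, draw and evaluate independent uniform points $X_0,\dots,X_{2N_0}$ of $H_{c_0}$. Set $k=0$.

**s1.** Compute
$$\Sigma_k=\frac1{2N_k}\sum_{i=1}^{N_k}(X_{2i}-X_{2i-1})(X_{2i}-X_{2i-1})^T.$$

**s2.** Starting from $X_0$, run the walk on $H_{c_k}$ with data $(\Sigma_k,\varepsilon_k)$. Record its position after every $m$ steps, with $m$ given by (3.1), until $4M_{k+1}$ points are recorded.

**s3.** Rank the recorded points by increasing value, breaking ties by index. Let $c_{k+1}$ be the value of rank $M_{k+1}+1$. Rename the best $M_{k+1}$ points $X_0,\dots,X_{2N_{k+1}}$, in the order in which they were recorded. Increase $k$ by one and return to s1.

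**Remark 3.1** The method uses only comparisons of function values. Step s0 asks for what pure random search asks for. It can be done by rejection from a box containing $H_{c_0}$; the rejected points are a one-time cost, which is not counted below. The quantile rule in s3 is that of the cross-entropy method [19].

Theorem 2.1 says little about very small sets, and the walk may be trapped in one. This is the setting of the $s$-conductance of Lovász and Simonovits [16]. We need mixing from most individual starting points, and obtain it by the familiar device of removing a maximal poorly expanding set. Below, $\|\cdot\|_{TV}$ is half the total mass norm.

**Lemma 3.1** *Let $\nu$ be uniform on $H$, and let*
$$P(x,dy)=(1-a(x))\,\delta_x(dy)+w(x,y)\,\nu(dy)$$
*be a Markov kernel with $a\le1/2$, $w$ symmetric and $0\le w\le W$, where $W\ge1$. Put $\mathcal E(A,B)=\int_A\int_Bw\,d\nu\,d\nu$. Let $0<\alpha\le1/4$ and $q>0$, and suppose that $\mathcal E(A,H\setminus A)\ge q$ whenever $\alpha\le\nu(A)\le1-\alpha$. Then for every integer $t\ge1$,*

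$$\int\|P^{2t}(x,\cdot)-\nu\|_{TV}\,\nu(dx)\le3\alpha+e^{-qt}+\frac5q\sqrt{\frac{\log(etW)}t}.$$

*Proof* The conditions $\nu(U)\le\alpha$ and $\mathcal E(U,H\setminus U)\le q\nu(U)$ hold for $U=\emptyset$ and pass to increasing unions. Choose $U$ satisfying them and maximal up to null sets, and put $S=H\setminus U$. We claim that

$$\mathcal E(A,S\setminus A)\ge q\nu(A)\quad\text{for all }A\subset S\text{ with }\nu(A)\le1/2.\tag{3.2}$$

If $A$ violates (3.2), then $U'=U\cup A$ has $\nu(U')\le3/4$ and $\mathcal E(U',H\setminus U')\le q\nu(U')<q$. The hypothesis forces $\nu(U')<\alpha$, contrary to maximality. This proves (3.2). Applied to subsets of $S\cap\{a<q\}$, it shows that $a\ge q$ almost everywhere on $S$.

Fix $x\in S$ with $a(x)\ge q$. By reversibility and induction on $t$,

$$P^t(x,\cdot)=(1-a(x))^t\delta_x+g_0\nu,\qquad0\le g_0\le tW.$$

Put $g_j=P^jg_0$ and $I_j=\int g_j\log g_j\,d\nu$, so that $-1/e\le I_j\le\log(tW)$. Let $\Gamma(dy,dz)=\nu(dy)P(y,dz)$, a symmetric measure. The measures $g_j(y)\Gamma$ and $g_{j+1}(z)\Gamma$ have the same mass, at most 1, and their relative entropy is $I_j-I_{j+1}$. Pinsker's inequality gives

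$$\int|g_j(y)-g_{j+1}(z)|\,d\Gamma\le\sqrt{2(I_j-I_{j+1})}.$$

Since $a\le1/2$, the left side is at least $\frac12\int|g_j-g_{j+1}|\,d\nu$. Hence $V_j=\int|g_j(y)-g_j(z)|\,d\Gamma$ is at most $3\sqrt{2(I_j-I_{j+1})}$, and

$$\frac1t\sum_{j=0}^{t-1}V_j\le5\sqrt{\frac{\log(etW)}t}.\tag{3.3}$$

Let $b_j$ be a median of $g_j$ on $S$. Apply (3.2) to $S\cap\{g_j>\lambda\}$ for $\lambda>b_j$ and to $S\cap\{g_j<\lambda\}$ for $\lambda<b_j$. Integration in $\lambda$ gives $\int_S|g_j-b_j|\,d\nu\le V_j/q$. Thus $P^{t+j}(x,\cdot)$ differs from $b_j\nu|_S$ in total mass norm by at most

$$\eta_j=e^{-qt}+P^{t+j}(x,U)+V_j/q.$$

In particular $|b_j\nu(S)-1|\le\eta_j$, and so $\|P^{t+j}(x,\cdot)-\nu\|_{TV}\le\eta_j+\alpha$. The distance to $\nu$ does not increase with time, so this also bounds $\|P^{2t}(x,\cdot)-\nu\|_{TV}$ for each $j<t$.

Average over $j<t$ and integrate over $x\in S$, using (3.3) and $\int P^{t+j}(x,U)\,\nu(dx)=\nu(U)\le\alpha$. The points $x\in U$ contribute at most a further $\alpha$. $\square$

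**Theorem 3.1** *Suppose that $R(H)\ge r$ and that $\Sigma$ is adapted to $H$. Let $\nu$ be uniform on $H$, and let $P$ be the kernel of the walk with data $(\Sigma,\varepsilon)$. Then, with $m$ as in (3.1),*

$$\int\|P^m(x,\cdot)-\nu\|_{TV}\,\nu(dx)\le\varepsilon.$$

*Proof* By affine invariance, let $\mathrm{clco}H$ be isotropic. The kernel has the form of Lemma 3.1 with $w(x,y)=\frac12\mu(H)\gamma(x-y)$. By F2, $H$ has diameter at most $4n$, and $rn^{-n/2}\le\mu(H)\le(4n)^n$.

Put $\Phi=n\Psi(u)$. Since $u\ge1/(nr^2)$, we have

$$\Phi\ge n^{2/3},\qquad\Phi\ge n\log\Big(1+\frac1{nr}\Big)\ge\log\frac1r.\tag{3.4}$$

Also $\Phi\ge\min\{n,nu\}\ge\ell$. The choice of $\tau$ gives

$$\frac{\ell^2}{r^2\tau^2}\le\Phi,\qquad n\,\omega(\tau)\le\Phi.\tag{3.5}$$

For the last inequality, note that $\tau=\sqrt u$ if $u\ge1$. If $u\le1$, then $\tau=u^{1/3}(\log(e/u))^{-1/6}$ and $\log(e/\tau)\le\log(e/u)$.

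Suppose first that $\ell=n$. Then $\tau=\sqrt n/r$ and $\Phi=n\log(en/r^2)$. For $x,y\in H$, Lemma 2.1 gives

$$\frac{(x-y)^T\Sigma^{-1}(x-y)}{4\tau^2}\le96n,\qquad\det(4\pi\tau^2\Sigma)\le\Big(\frac{8\pi n}{r^3}\Big)^n.$$

Hence $w\ge e^{-C\Phi}$ on $H\times H$. It follows that $\|P^m(x,\cdot)-\nu\|_{TV}\le(1-e^{-C\Phi})^m\le\varepsilon$ for all $x\in H$.

Suppose now that $\ell<n$, and take $\alpha=\varepsilon/6$. Then $\log(e/(r\alpha))\le3\ell$. By Theorem 2.1, (3.4) and (3.5), the hypothesis of Lemma 3.1 holds with $q=e^{-C\Phi}$. Since $\tau^2\ge1/n$ and $\Sigma\succeq r^2I/24$, we may take $\log W=Cn\log(en/r)\le e^{C\Phi}$. Finally, $1/\varepsilon\le e^\ell\le e^\Phi$. Lemma 3.1 with $t=m/2$ gives the assertion when $C_0$ is large enough. $\square$

**Theorem 3.2** *Let $f\in\mathcal F(n,r)$. With probability at least $1-\delta$, the RWAS method satisfies*

$$\mu(H_{c_k})\le2^{-k}\mu(H_{c_0})\quad\text{for all }k\ge0.\tag{3.6}$$

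*For $k\ge1$, step s0 and the first $k$ iterations use at most*

$$k\,e^{Cn\Psi(u_k)}\log^2\frac{ek}\delta\quad\text{evaluations, where}\quad u_k=\frac1{nr^2}\min\Big\{n,\log\frac{enk}{r\delta}\Big\}^2.\tag{3.7}$$

*Proof* Consider the ideal process in which s2 returns independent uniform points of $H_{c_k}$. Since $f$ has no plateaus, ties have probability zero and $c_{k+1}>c^*$ almost surely. Given $c_{k+1}$ and the indices retained in s3, the retained points are independent and uniform on $H_{c_{k+1}}$. Thus at every iteration of the ideal process, $X_0,\dots,X_{2N_k}$ are independent and uniform given $c_k$.

If $Y$ is uniform on $H_{c_k}$, then $\mu(H_{f(Y)})/\mu(H_{c_k})$ is uniform on $(0,1)$. Iteration $k$ fails to halve the measure only if at most $M_{k+1}$ of $4M_{k+1}$ such ratios lie in $(0,1/2]$. By Hoeffding's inequality [8], this has probability at most $e^{-M_{k+1}/2}\le\delta_k/3$.

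We now compare an actual iteration with an ideal one, both started from the ideal state. Write $H=H_{c_k}$, and let $\nu$ be uniform on $H$. By F2 and Lemma 2.1, the vectors $\Sigma_H^{-1/2}(X_{2i}-X_{2i-1})/\sqrt2$ have squared length at most $96n^2/r^2$. By F3, $\Sigma_k$ is adapted to $H$ except with probability $\delta_k/3$.

Given $c_k$ and an adapted $\Sigma_k$, the point $X_0$ has law $\nu$, and so does every later position of the walk. Replace the $4M_{k+1}$ transitions $P^m$ by independent draws from $\nu$, one at a time, beginning with the last. By Theorem 3.1, each replacement changes the joint law of $X_0$ and the recorded points by at most $\varepsilon_k$. The total change is at most $\delta_k/3$.

Coupling the two processes iteration by iteration, they first differ at iteration $k$ with probability at most $2\delta_k/3$. Since $\sum_k\delta_k=\delta$, this proves (3.6).

For $j<k$ we have $M_{j+1}\le Cn^2r^{-2}\log(enk/\delta)$ and $\log(e/(r\varepsilon_j))\le C\log(enk/(r\delta))$. By (3.1), iteration $j$ costs at most

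$$Cn^2r^{-2}\,e^{Cn\Psi(u_k)}\log^2\frac{enk}{r\delta},$$

and so does s0. The bounds (3.4) hold for $n\Psi(u_k)$ as well, so powers of $n$ and $1/r$ can be absorbed into the exponential. This gives (3.7). $\square$

**Remark 3.2** The definition of $\Psi$ gives

$$n\Psi(u_k)\le\min\Big\{3\Big(\frac nr\Big)^{2/3}\log\frac{enk}{r\delta},\ n\log\frac{en}{r^2}\Big\}.\tag{3.8}$$

The second bound does not depend on $k$. If $f$ is $L$-Lipschitz, then $H_c$ contains an open ball of radius $(c-c^*)/L$. If moreover $H_{c_0}$ lies in a ball of radius $d$, then (3.6) gives $c_k-c^*\le Ld\,2^{-k/n}$.

To obtain convergence with probability 1, we restart the method. For $j=1,2,\dots$, run $2^j$ iterations from fresh points of $H_{c_0}$, with $\delta=2^{-j}$ and with $r_j=1/\log(j+2)$ in place of $r$. Let $c(t)$ be the least value among the first $t$ evaluations.

**Theorem 3.3** *For every $f$ as in (1.1), $c(t)\to c^*$ with probability 1. If $f\in\mathcal F(n,r)$ for some $r>0$, then with probability 1,*

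$$\mu(H_{c(t)})\le\exp(-t/\log^3t)\quad\text{for all sufficiently large }t.$$

*Proof* Every run evaluates a fresh uniform point of $H_{c_0}$, and $\mu(H_c)>0$ for $c>c^*$. This gives the first assertion.

If $f\in\mathcal F(n,r)$, then $r_j\le r$ for large $j$. By Theorem 3.2 and the Borel–Cantelli lemma, almost surely run $j$ reaches a level set of measure at most $2^{-2^j}\mu(H_{c_0})$ for all large $j$. By (3.7) and (3.8), with $n$ fixed, run $j$ costs $O(2^jj^2(\log j)^{Cn})=o(2^jj^3)$ evaluations. If evaluation $t$ belongs to run $j+1$, then $t=o(2^jj^3)$, and so $t/\log^3t=o(2^j)$. The second assertion follows. $\square$

## 4 Computational cost

Consider randomized algorithms which are given $n$, $r$ and $c_0$, may draw uniform points of $H_{c_0}$, and may evaluate $f$ anywhere. Such an algorithm *achieves $k$ halvings* if it evaluates a point $x$ with $\mu(H_{f(x)})\le2^{-k}\mu(H_{c_0})$.

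Let $Q(n,r,k)$ be the least number of evaluations with which some algorithm does so with probability at least $2/3$, for all $f\in\mathcal F(n,r)$ and $c_0>c^*$. Theorem 3.2 with $\delta=1/3$ bounds $Q$ from above.

For the lower bound we hide the minimizer in the tip of one of many long cones. Their common base is a "spherical cube" in the sense of Kindler, O'Donnell, Rao and Wigderson [15], constructed by the argument of Alon and Klartag [1]. We write $\|\cdot\|_D$ for the gauge of a convex body $D$ with the origin in its interior.

**Lemma 4.1** *There is an origin-symmetric convex body $D\subset(-\frac12,\frac12)^n$ such that, for all $p\in R^n$ and $s\ge1$,*

$$\|p\|_D\le2\pi|p|,\qquad\mu(\mathrm{clco}(sD\cup\{p\}))\le\Big(1+\frac{\pi|p|}n\Big)\mu(sD).$$

*Proof* On the cube, let $g(x)=\prod_i\cos^2(\pi x_i)$. Since $\int|\nabla\sqrt g|^2=n\pi^2\int g$, the Cauchy–Schwarz inequality gives $\int|\nabla g|\le2\pi\sqrt n\int g$. By the coarea formula, some $D=\{g\ge\lambda\}$ with $0<\lambda<1$ has surface area at most $2\pi\sqrt n\,\mu(D)$.

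The set $D$ is convex, because $g$ is log-concave. It is invariant under permutations and sign changes of coordinates, so $\int_{\partial D}\mathbf n\mathbf n^TdS$ is a multiple of $I$. By Cauchy–Schwarz again,

$$\int_{\partial D}\langle p,\mathbf n\rangle_+\,dS=\frac12\int_{\partial D}|\langle p,\mathbf n\rangle|\,dS\le\pi|p|\,\mu(D).\tag{4.1}$$

Thus the projection of $D$ along $p\ne0$ has area at most $\pi\mu(D)$. The longest chord parallel to $p$ has length $2|p|/\|p\|_D$. The product of this area and this length is at least $\mu(D)$, which gives the first inequality.

Taking the convex hull with $p$ adds to $D$ the measure $\frac1n\int_{\partial D}\langle p-x,\mathbf n\rangle_+\,dS$. Since $\langle x,\mathbf n\rangle\ge0$, (4.1) gives the second inequality for $s=1$. The general case follows by scaling. $\square$

**Theorem 4.1** *There are absolute constants $r_0,C>0$ such that, for $n\ge2$, $0<r\le r_0$ and $k\ge2n\log_2(4n/r^2)$,*

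$$Q(n,r,k)\ge\frac k{Cn\log(n/r)}\,e^{n\psi(u_*)/C},\qquad\text{where}\quad u_*=\frac{\min\{n,\log(1/r)\}^2}{nr^2}.$$

*Proof* *Step 1: disjoint tips.* Let $r\le1/4$, and put

$$\eta=(2r)^{1/n},\quad\rho=\frac{n(1-\eta)(1/r-1)}{2\pi},\quad b=\frac{2n}r,\quad\theta=2^{-1/n},\quad\kappa=\frac{r^2}{4n}.$$

Since $n(1-\eta)\ge\frac12\min\{n,\log(1/(2r))\}$, we have $\rho^2/n\ge u_*/C$. In particular, $\rho$ is large when $r_0$ is small.

We choose a set $V$ of nonzero integer vectors with a common maximum norm and with $|v|\le\rho$. If $\rho^2\le n$, take the vectors with $j=\lfloor\rho^2\rfloor$ entries $\pm1$ and all other entries zero; there are at least $(2n/j)^j$. If $\rho^2>n$, take the vectors of maximum norm $h=\lfloor\rho/\sqrt n\rfloor$; there are at least $(2h+1)^{n-1}$. In both cases $\log|V|\ge n\psi(\rho^2/n)/C\ge\log(1+\rho^2)/C$. For small $r_0$ this gives

$$|V|\ge10,\qquad\log|V|\ge n\psi(u_*)/C.\tag{4.2}$$

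For $v\in V$, define

$$p_v=\frac{2v}{1-\eta},\qquad K_v=\mathrm{clco}(D\cup\{p_v\}),\qquad T_v=2v+\eta K_v.$$

As $T_v=(1-\eta)p_v+\eta K_v$, we have $T_v\subset K_v$. By Lemma 4.1, $K_v\subset\mathrm{int}(bD)$ and

$$\mu(\mathrm{clco}(sD\cup\{p_v\}))\le\mu(sD)/r\quad\text{for }s\ge1.\tag{4.3}$$

The tips $T_v$ are disjoint. Indeed, every point of $T_v$ lies in $tv+D$ for some $t\ge2$. Let $v\ne v'$ have common maximum norm $h$, and let $t,t'\ge2$. Then $\|tv-t'v'\|_\infty$ is at least $|t-t'|h$ and also at least $2-|t-t'|h$, so it is at least 1. Hence $tv+D$ and $t'v'+D$ do not meet.

Put $g_v(x)=\|x-2v\|_{\eta K_v}$, so that $T_v=\{g_v\le1\}$. From $\eta D\subset\eta K_v\subset bD$, $\theta\eta=r^{1/n}$ and $\kappa b=r/2$ we get

$$\|x-2v\|_D\le b\,g_v(x),\qquad\mu\{g_v<\theta\}=r\mu(K_v),\qquad g_v\le\theta/2\ \text{ on }2v+\kappa bD.\tag{4.4}$$

*Step 2: the test functions.* Let $s=\lceil k/(n\log_2(1/\kappa))\rceil-1$. Then

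$$s\ge\frac k{2n\log_2(1/\kappa)}\ge1,\qquad\kappa^{sn}>2^{-k}.\tag{4.5}$$

Put $\beta=b/\kappa$ and $\Lambda=\max\{2s\beta/\theta,\,2b/(1-\theta)\}$. For words over $V$ of length at most $s$, define $f_\emptyset(x)=\|x\|_D$ and

$$f_{vw}(x)=\min\Big\{\|x\|_D,\ \max\Big\{\Lambda(g_v(x)-\theta),\ f_w\Big(\frac{x-2v}\kappa\Big)-\beta\Big\}\Big\}.\tag{4.6}$$

By induction, $-j\beta\le f_w\le\|\cdot\|_D$ when $w$ has length $j$. Outside $T_v$, (4.4) gives

$$\|x\|_D\le2b\,g_v(x)\le\Lambda(g_v(x)-\theta),$$

so $f_{vw}=\|\cdot\|_D$ there. Each $f_w$ is obtained by taking minima and maxima of finitely many shifted and rescaled gauges. It is therefore continuous and has no plateaus, and its level sets are bounded.

We show by induction that $f_w\in\mathcal F(n,r)$. This is clear for $f_\emptyset$. Let $H_c$ be a nonempty level set of $f_{vw}$.

- If $c\ge1$, then $\mathrm{int}(cD)\subset H_c\subset\mathrm{clco}(cD\cup\{p_v\})$, and (4.3) applies.
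- If $0<c<1$, then $\{g_v<\theta\}\subset H_c\subset K_v$, and (4.4) applies. The first inclusion holds because $f_w((x-2v)/\kappa)\le b/\kappa=\beta$ on $T_v$.
- If $c\le0$, then
$$H_c=\{g_v<\theta+c/\Lambda\}\cap\big(2v+\kappa\{f_w<c+\beta\}\big).$$
When $c+\beta>b$, both sets are convex. Otherwise the second lies in $2v+\kappa bD$. Since $c>-s\beta$, we have $\theta+c/\Lambda>\theta/2$, so by (4.4) the second set lies in the first. Then $H_c$ is a homothetic copy of a level set of $f_w$.

In every case $R(H_c)\ge r$.

We need one more property. If $w$ has length $j$, then

$$f_w<-(j-1)\beta\quad\text{on a translate }B_w\subset bD\text{ of }\kappa^jbD.\tag{4.7}$$

For the empty word take $B_\emptyset=bD$. For the inductive step take $B_{vw}=2v+\kappa B_w$, on which $\Lambda(g_v-\theta)\le-s\beta$ by (4.4).

*Step 3: counting.* Take $f=f_{v_1\cdots v_s}$ and $c_0=b$. Then $H_{c_0}=\mathrm{int}(bD)$ for every word, so uniform draws from it reveal nothing about the word.

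Define recursively $T_{v_1\cdots v_j}=2v_1+\kappa T_{v_2\cdots v_j}$. These sets decrease with $j$. For fixed $v_1,\dots,v_{j-1}$, they are disjoint as $v_j$ varies. By (4.6) and induction,

$$f=f_{v_1\cdots v_{j-1}}\quad\text{outside }T_{v_1\cdots v_j}.\tag{4.8}$$

In particular $f\ge-(s-1)\beta$ outside $T_{v_1\cdots v_s}$. By (4.5) and (4.7), an algorithm that achieves $k$ halvings must evaluate a point of $T_{v_1\cdots v_s}$.

Take an algorithm with $Q=Q(n,r,k)$ evaluations, and fix its random choices so that it succeeds on at least $\frac23|V|^s$ words. For such a word, let $t_j$ be the first evaluation in $T_{v_1\cdots v_j}$. Then $1\le t_1\le\dots\le t_s\le Q$.

These times determine the word. Indeed, suppose that $v_1,\dots,v_{j-1}$ are known. By (4.8), the first $t_j$ points evaluated are those which the algorithm chooses for $f_{v_1\cdots v_{j-1}}$. By disjointness, the last of them determines $v_j$. Therefore

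$$\frac23|V|^s\le\binom{Q+s-1}s\le\Big(\frac{e(Q+s)}s\Big)^s.$$

Hence $Q\ge s(|V|/5-1)\ge s|V|/10$, and (4.2) and (4.5) complete the proof. $\square$

For fixed small $r$ and large $n$, the lower bound is at least $k\,n^{1/(Cr^2)}$. So no cost bound can be polynomial in $n$ and $k$ with a degree independent of $r$. When $r$ decreases with $n$, the upper and lower bounds meet.

**Theorem 4.2** *Let $n\to\infty$, and let $r=r_n\in(0,1]$ and $k=k_n$ satisfy $2n\log_2(4n/r^2)\le k\le(n/r)^A$ for a fixed $A$. Then*

$$\log Q(n,r,k)=o(n)\quad\text{if and only if}\quad\frac{r\sqrt n}{\log n}\to\infty.$$

*If $r\le\log n/\sqrt n$, then, with constants depending only on $A$,*

$$\log Q(n,r,k)=\Theta\Big(n\log\frac{e\log n}{r\sqrt n}\Big).$$

*The upper bounds are attained by the RWAS method.*

*Proof* Put $y=\log n/(r\sqrt n)$ and $\delta=1/3$. If $y\to0$, then $\log(enk/(r\delta))=O(\log n)$, so $u_k=O(y^2)\to0$. By (3.7), $\log Q=o(n)$.

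If $y$ is bounded away from zero along a subsequence, then eventually $\log(1/r)\ge\frac13\log n$ along it, and so $u_*\ge y^2/9$. Theorem 4.1 gives

$$\log Q\ge n\psi(y^2)/C-C,$$

which is not $o(n)$. For $y\ge1$ this is also the lower bound in the second assertion.

Finally, for $y\ge1$ we have $\log(enk/(r\delta))=O(\log n+\log y)$, and hence $u_k=O(y^4)$. By (3.7), $\log Q=O(n\log(ey))$. $\square$

## 5 Conclusions

For continuous functions with bounded level sets and no plateaus, the global robust constant controls the cost of global search once an initial level set can be sampled. The RWAS method converges at an explicit rate, with no hypothesis on later sampling densities and no smoothness or connectedness assumption. For the numbers of halvings covered by Theorem 4.2, the optimal cost is subexponential in the dimension exactly when $r$ is of larger order than $\log n/\sqrt n$.

Above the threshold our bounds do not match. For fixed small $r$, the cost lies between $n^{1/(Cr^2)}$ and $\exp(O(n^{2/3}\log n))$, and we do not know whether it is polynomial. The sample sizes in Algorithm 3.1 were chosen for the proofs, and we make no claim about its practical performance.
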